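# Function Values Are Necessary for Dimension-Free Deterministic Acceleration on Smooth Star-Convex Functions

Claude

*Autonomous unpublished manuscript*

Modified secant equations add function values to the gradient information used by an iterative method. We prove that this extra information can change the order of the worst-case complexity. Consider star-convex functions with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the initial point, and let $\kappa=LR^2/\varepsilon$ be large. With exact values and gradients, accuracy $\varepsilon$ is known to be attainable in $O(\sqrt\kappa\log\kappa)$ evaluations. We show that, in high dimension, every deterministic method without function values needs $\Omega(\kappa/\log\kappa)$ evaluations, even if it receives derivatives of all orders. Gradient descent is therefore optimal among such methods up to a logarithm. If values are available with adversarial absolute error $\varepsilon/12$, the dimension-free deterministic complexity has exact order $\kappa/\log\kappa$. The lower bound extends to quasar-convex functions and, for gradient-only methods, to linear rates on strongly quasar-convex functions.

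## 1. Introduction

This paper concerns the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1}$$

where $f$ has a Lipschitz continuous gradient $g$ and $n$ is large. Conjugate gradient methods for (1) take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The classical choices of $\beta_k$, and that of Dai and Liao [1], are built from gradients and steps. Zhang et al. [2] brought function values into the secant equation through the scalar

$$\theta_{k-1}=6(f_{k-1}-f_k)+3(g_k+g_{k-1})^T(x_k-x_{k-1}).\tag{3}$$

Babaie-Kafaki et al. [3] and Livieris and Pintelas [4], among others, used (3) to construct globally convergent methods of type (2).

Given the gradients, knowing (3) for consecutive evaluation points is the same as knowing the function values up to a common constant. Behind these methods lies a basic question: does this information allow a convergence rate that no use of the gradients alone can achieve? The known answers fall into two groups.

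In the first group, function values do not improve the optimal order. In high dimension this is the case for smooth convex minimization [5, 6] and for finding stationary points of smooth nonconvex functions [7]. In both problems, a method that never evaluates $f$ matches a lower bound that holds for methods that do. Such independence is also sought in practice when the values are inaccurate [8].

In the second group, function values help. Chewi et al. [9] showed that a deterministic search for an $\varepsilon$-stationary point in one variable takes order $\varepsilon^{-2}$ evaluations without values and $O(\log(1/\varepsilon))$ with them. By [7], this advantage disappears in high dimension. Jordan et al. [10] showed that deterministic methods need values for nonsmooth nonconvex problems.

We study funnel-shaped smooth functions, namely those with a minimizer $x^*$ such that

$$g(x)^T(x-x^*)\ge\gamma\,(f(x)-f^*),\quad\forall x\in\mathbb R^n,\tag{4}$$

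where $0<\gamma\le1$. They are called *star-convex* if $\gamma=1$ [11] and *$\gamma$-quasar-convex* in general [12, 13]. Let $g$ be $L$-Lipschitz, let $\|x^*\|\le R$, and put $\kappa=LR^2/\varepsilon$. Starting from the origin, gradient descent reaches $f-f^*\le\varepsilon$ in $O(\kappa/\gamma)$ steps.

Guminov et al. [14] obtained accelerated rates on this class by minimizing over subspaces. Hinder et al. [13] reached the nearly optimal bound $O(\gamma^{-1}\sqrt\kappa\log(\kappa/\gamma))$ with a line search that uses function values. Wang and Wibisono [15] replaced the line search by randomization. Hermant et al. [16] analyzed deterministic momentum under an additional curvature assumption. We know of no earlier result that decides whether deterministic acceleration is possible on the whole class without function values.

In this work, we show that it is not. For large $\kappa$ and in high dimension, every deterministic method without function values needs

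$$\Omega\!\left(\frac{\kappa}{\gamma(1+\gamma\log\kappa)}\right)$$

evaluations, even if it receives all derivatives of $f$. On star-convex functions, the information in (3) thus reduces the optimal deterministic cost to its square root, up to logarithms. For $\gamma\le1/\log\kappa$, gradient descent is optimal among these methods up to a constant. We also treat inexact values and linear rates.

The proof uses the resisting oracle technique [5], and the idea of hiding an increase of $f$ between queries appears in one variable in [9]. The new ingredient is a decomposition of $\log\|x-x^*\|$ into scale-invariant terms with mutually orthogonal gradients. Each term can be flattened at all earlier queries without losing (4), and the added curvatures do not accumulate.

Section 2 describes the resisting oracle, and Section 3 proves the lower bounds. Section 4 compares them with upper bounds, including a new one for inexact values. Section 5 contains conclusions and open questions.

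In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

## 2. Algorithm

A *deterministic method* generates queries $x_1,x_2,\dots$, each an arbitrary function of the problem constants and the earlier answers. The point that it returns is counted as its last query.

For $0<\delta\le\infty$, a *$\delta$-oracle* answers a query $x$ with the germ at $x$ of $f+\nu$. Here $\nu$ is a real constant with $|\nu|\le\delta$, which the oracle chooses at each query. The answer therefore contains the exact derivatives of all orders and the value with error at most $\delta$. The case $\delta=\infty$ covers all methods without function values, such as conjugate gradient and quasi-Newton methods whose updates and line searches use only derivatives.

Our oracle answers the $i$th query with a perturbed logarithm of the distance to a provisional center. The center moves in a new direction after every query. A small correction then cancels the effect of this move near all previous queries.

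Fix nondecreasing $C^\infty$ functions $\chi,\zeta:\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$;
- $\zeta=0$ on $(-\infty,0.95]$ and $\zeta=1$ on $[0.96,\infty)$.

Let $T\ge1$ be the number of queries, let $n\ge17T$, and choose $\eta$ with

$$0<\eta\le\tfrac1{16},\qquad \gamma\eta\log(800T)\le\tfrac1{80}.\tag{5}$$

Set $M=16T$, $w=M^{-1/2}$, $\lambda=20\gamma$, and

$$\begin{aligned}
h(r)&=\int_0^r\Big(2t(1-\zeta(t))+\frac{\lambda\zeta(t)}{t}\Big)dt,\\
K(x)&=10^4(\|x\|-1)^2\,\chi\big(10(\|x\|-1)\big).
\end{aligned}\tag{6}$$

Thus $h(r)=r^2$ for $r\le0.95$, and $h(r)=h_0+\lambda\log r$ for $r\ge0.96$, where $h_0$ is a constant.

The oracle builds subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_M$ and unit vectors $e_j\in V_j\cap V_{j-1}^\perp$. With $P_j$ the orthogonal projection onto $V_j$, define

$$S_j(x)=\|P_jx+w(e_1+\dots+e_j)\|^2,\qquad a_j=S_j-S_{j-1},\qquad m_j=\frac{S_{j-1}}{a_j}.\tag{7}$$

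For $2\le j\le M$, the earlier queries determine the nodes

$$m_{ij}=S_{j-1}(x_i)/w^2,\qquad 1\le i\le\min\{j-1,T\}.\tag{8}$$

Let $b_j:\mathbb R\to[0,1]$ be a $C^\infty$ function that equals $1$ near every node, vanishes at distance greater than $\eta$ from the nodes, and satisfies $|b_j'|\lesssim1/\eta$. To obtain one, mollify the indicator of the $\eta/2$-neighborhood of the nodes at radius $\eta/4$. For $m\ge0$, put

$$D_j(m)=\frac{8\eta}{1+m}-\int_m^\infty b_j(t)\Big(\frac1{2t(1+t)}+\frac{8\eta}{(1+t)^2}\Big)dt.\tag{9}$$

The $j$th correction is

$$C_j(x)=\chi\big(a_j(x)/w^2\big)\,D_j(m_j(x)),\tag{10}$$

understood as zero where $a_j<w^2/4$.

The answer to the $i$th query is the germ at $x_i$ of

$$F_i(x)=h_0+\frac\lambda2\log S_i(x)+\lambda\sum_{j=2}^iC_j(x)+K(x)+\frac\lambda2\log\Big(1+\frac{(M-i)w^2}{S_i(x_i)}\Big).\tag{11}$$

After the last query, the oracle sets $x^*=-w\sum_{j=1}^Me_j$ and $C=\sum_{j=2}^MC_j$, and it commits to the function

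$$F(x)=h(r)+\lambda\zeta(r)C(x)+K(x),\qquad r=\|x-x^*\|.\tag{12}$$

Note that $\|x^*\|=1$. The construction is summarized below.

> **Algorithm 1 (resisting oracle).**
>
> 1. Set $V_0=\{0\}$ and $i=1$.
> 2. Receive $x_i$. Choose a unit vector $e_i$ orthogonal to $V_{i-1}$ and to $x_i$. Set $V_i=V_{i-1}+\operatorname{span}\{x_i,e_i\}$.
> 3. If $i\ge2$, form $C_i$ by (7)–(10).
> 4. Return the germ of (11) at $x_i$.
> 5. If $i<T$, increase $i$ by one and go to 2.
> 6. Choose orthonormal vectors $e_{T+1},\dots,e_M$ in $V_T^\perp$. Set $V_j=V_{j-1}+\operatorname{span}\{e_j\}$ for $T<j<M$, and $V_M=\mathbb R^n$. Form the remaining $C_j$ and the function (12).

All choices are possible because $\dim V_T\le2T$ and $n\ge17T$. Step 4 involves only objects that have already been constructed.

## 3. Complexity Analysis

The lower bounds concern functions with the following two properties.

*Assumption 1.* The function $f$ is differentiable, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

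*Assumption 2.* For given $\gamma\in(0,1]$ and $\mu\ge0$, the function $f$ has a global minimizer $x^*$ such that

$$g(x)^T(x-x^*)\ge\gamma\Big(f(x)-f^*+\frac\mu2\|x-x^*\|^2\Big),\quad\forall x\in\mathbb R^n.\tag{13}$$

For $\mu=0$ this is (4), and for $\mu>0$ it is strong quasar-convexity [13].

We first prove four lemmas about Algorithm 1. Write $z=x-x^*$ and $z_j=(P_j-P_{j-1})z$. Then $S_j=\|P_jz\|^2$, $a_j=\|z_j\|^2$, and $S_M=r^2$.

**Lemma 1.** *For $i\le T$ and $i<j\le M$,*

$$S_i(x_i)\ge w^2,\quad a_j(x_i)=w^2,\quad m_j(x_i)=m_{ij}\ge j-i,\quad\|x_i-x^*\|>0.96.\tag{14}$$

*Moreover, each $D_j$ is $C^\infty$, and for all $m\ge0$,*

$$0\le D_j(m)\le\frac{8\eta}{1+m},\qquad|D_j'(m)|\le\frac2{(1+m)^2},\qquad|D_j''(m)|\lesssim\frac1{\eta(1+m)^2}.\tag{15}$$

*Proof.* Since $x_i\in V_i$ and $e_i^Tx_i=0$, at $x_i$ we have $e_i^Tz=w$ and $z_j=we_j$ for $j>i$. This gives the first three relations in (14). It also gives $r^2\ge(M-i+1)w^2>15/16>0.96^2$.

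All nodes are at least $1$, so $b_j$ vanishes on $(-\infty,1/2]$ and $D_j$ is smooth. By (14), at most $t$ nodes lie in $[0,t]$. Hence

$$\int_0^tb_j\le2\eta(t+\eta)\le2\eta(1+t).$$

Fubini's theorem now yields

$$\int_m^\infty\frac{b_j(t)}{(1+t)^2}dt=\int_m^\infty\frac2{(1+t)^3}\Big(\int_m^tb_j\Big)dt\le\frac{4\eta}{1+m}.$$

For $t\ge1/2$, the factor multiplying $b_j$ in (9) is at most $2/(1+t)^2$. This proves the first bound in (15). The other two follow from

$$D_j'(m)=\frac{b_j(m)}{2m(1+m)}-\frac{8\eta(1-b_j(m))}{(1+m)^2}\tag{16}$$

and $|b_j'|\lesssim1/\eta$. ∎

The next lemma shows that the answers agree with the final function.

**Lemma 2.** *For each $i\le T$, the difference $F-F_i$ is constant in a neighborhood of $x_i$. This constant lies in $[0,\,160\gamma\eta\log M]$.*

*Proof.* By (14), near $x_i$ we have $\zeta(r)=1$ and $h(r)=h_0+\lambda\log r$. We also have

$$\log r=\tfrac12\log S_i+\sum_{j>i}\tfrac12\log(1+1/m_j).$$

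For $j>i$, both $\chi(a_j/w^2)$ and $b_j(m_j)$ equal $1$ near $x_i$. By (16), the function $\frac12\log(1+1/m)+D_j(m)$ has zero derivative wherever $b_j=1$. Thus $\frac12\log(1+1/m_j)+C_j$ is constant near $x_i$ for every $j>i$, and so is $F-F_i$.

Since $S_M(x_i)=S_i(x_i)+(M-i)w^2$, the constant equals $\lambda\sum_{j>i}D_j(m_{ij})$. By Lemma 1, it lies between $0$ and

$$8\lambda\eta\sum_{j>i}\frac1{1+j-i}\le160\gamma\eta\log M.\qquad∎$$

We now estimate the sum of the corrections. Its Hessian obeys a bound of the same order as that of a single correction.

**Lemma 3.** *The function $C$ is $C^\infty$, and on $\mathbb R^n$,*

$$C\ge0,\qquad z^T\nabla C\ge0,\qquad\|\nabla C\|\lesssim\frac1w,\qquad\|\nabla^2C\|\lesssim\frac1{\eta w^2}.\tag{17}$$

*If $r\ge0.95$, then also $C\le8\eta\big(1+\log(4Mr^2)\big)$.*

*Proof.* Smoothness and nonnegativity follow from (10) and Lemma 1. Along a ray from $x^*$, the ratio $m_j$ is constant and $a_j$ is nondecreasing. Since $\chi$ is nondecreasing and $D_j\ge0$, we obtain $z^T\nabla C\ge0$.

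Fix $x$ and let $J=\{j\ge2:a_j(x)\ge w^2/4\}$. The corrections with $j\notin J$ vanish near $x$, so we may assume that $J\ne\emptyset$. We claim that

$$\sum_{j\in J}\frac{a_j}{S_j}\le1+\log\frac{4r^2}{w^2},\qquad\sum_{j\in J}\frac{a_j}{S_j^2}\le\frac8{w^2}.\tag{18}$$

The smallest index in $J$ contributes at most $1$ and $4/w^2$, respectively. For every later index, $S_{j-1}\ge w^2/4$, and

$$\frac{a_j}{S_j}\le\log\frac{S_j}{S_{j-1}},\qquad\frac{a_j}{S_j^2}\le\frac1{S_{j-1}}-\frac1{S_j}.$$

Telescoping proves (18). Since $1/(1+m_j)=a_j/S_j$, the upper bound on $C$ follows from (15).

For $j\in J$, we have

$$\nabla m_j=\frac2{a_j}(P_{j-1}z-m_jz_j),\qquad\|\nabla m_j\|^2=\frac{4m_j(1+m_j)}{a_j}.\tag{19}$$

These gradients are mutually orthogonal. Indeed, $\nabla m_j$ lies in $V_j$ and is orthogonal to $P_jz$, whereas for $l>j$ the vector $P_j\nabla m_l$ is a multiple of $P_jz$.

Put $\chi_j=\chi(a_j/w^2)$. The vectors $\nabla\chi_j$ are multiples of the $z_j$, so they too are mutually orthogonal. They vanish unless $a_j\le w^2/2$, which gives $\|\nabla\chi_j\|^2\lesssim1/a_j$. Now

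$$\nabla C=\sum_{j\in J}D_j\nabla\chi_j+\sum_{j\in J}\chi_jD_j'\nabla m_j.$$

By orthogonality, (15) and (19), the squared norm of each sum is

$$\lesssim\sum_{j\in J}\frac1{a_j(1+m_j)^2}=\sum_{j\in J}\frac{a_j}{S_j^2}.$$

Together with (18), this proves the gradient bound.

For the Hessian, fix a unit vector $v$ and let dots denote derivatives in the direction $v$. Let $p_j=\|(P_j-P_{j-1})v\|$, and let $q_j$ be the length of the projection of $v$ onto the span of $\nabla m_j$. By orthogonality,

$$\sum_{j\in J}p_j^2\le1,\qquad\sum_{j\in J}q_j^2\le1.$$

We have $|\dot S_{j-1}|\le2\sqrt{S_{j-1}}$, $|\ddot S_{j-1}|\le2$, $|\dot a_j|\le2\sqrt{a_j}\,p_j$, and $\ddot a_j=2p_j^2$. Consequently,

$$|\dot\chi_j|\lesssim\frac{p_j}w,\qquad|\ddot\chi_j|\lesssim\frac{p_j^2}{w^2},$$

and

$$|\ddot m_j|=\left|\frac{\ddot S_{j-1}-m_j\ddot a_j}{a_j}-\frac{2\dot S_{j-1}\dot a_j}{a_j^2}+\frac{2m_j\dot a_j^2}{a_j^2}\right|\lesssim\frac{1+m_jp_j^2}{a_j}.$$

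Also, (19) gives $|\dot m_j|\le4(1+m_j)q_j/w$. We insert these bounds and (15) into

$$\ddot C_j=\ddot\chi_jD_j+2\dot\chi_jD_j'\dot m_j+\chi_jD_j''\dot m_j^2+\chi_jD_j'\ddot m_j$$

and obtain

$$|\ddot C_j|\lesssim\frac{p_j^2+p_jq_j}{w^2}+\frac{q_j^2}{\eta w^2}+\frac{a_j}{S_j^2}.$$

Summing over $J$ and using (18) gives $|v^T\nabla^2C\,v|\lesssim1/(\eta w^2)$. ∎

**Lemma 4.** *The function $F$ is $C^\infty$ and nonnegative. It satisfies $F(x^*)=0$ and $F(x_i)>0.9$ for all $i\le T$. There is an absolute constant $c_1$ such that, on $\mathbb R^n$,*

$$\|\nabla^2F\|\le c_1\Big(1+\frac{\gamma T}\eta\Big),\qquad z^T\nabla F\ge\gamma\Big(F+\frac{r^2}5\Big).\tag{20}$$

*Proof.* The three terms of (12) are smooth, nonnegative, and zero at $x^*$. By (14), $F(x_i)\ge h(0.95)>0.9$.

The Hessians of $h(r)$ and $K$ are bounded by absolute constants. So are the first two derivatives of $\zeta(r)$, which vanish outside $0.95\le r\le0.96$. Lemma 3 therefore gives

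$$\|\nabla^2(\zeta(r)C)\|\lesssim M/\eta+\sqrt M+\log M\lesssim T/\eta.$$

Since $\lambda=20\gamma$, the first inequality in (20) follows.

To prove the second, write $K=k(s)$ with $s=\|x\|-1$. For $s>0$, we have $sk'(s)\ge2k(s)\ge0$ and $z^Tx/\|x\|\ge s$. Hence $z^T\nabla K\ge2K$ everywhere. Combining this with (17), we get

$$z^T\nabla F\ge2r^2(1-\zeta)+\lambda\zeta+2K,$$

where $\zeta=\zeta(r)$. Write $\log_+=\max\{\log,0\}$. Because $\zeta$ is nondecreasing,

$$h(r)\le\min\{r^2,1\}+\lambda\zeta\log_+(r/0.95).$$

It follows that

$$z^T\nabla F-\gamma F\ge(1-\zeta)r^2+\zeta B+K,\tag{21}$$

where

$$B=\lambda-\gamma-\lambda\gamma\big(\log_+(r/0.95)+C\big).$$

We need to bound $B$ only for $r\ge0.95$. Put $u=\log_+(r/2.05)$. Then $\log(r/0.95)\le0.8+u$. Since $64e\cdot2.05^2<800$, Lemma 3 and (5) give

$$\gamma C\le8\gamma\eta\big(\log(800T)+2u\big)\le0.1+u.$$

Thus $B\ge\gamma-40\gamma u$. We distinguish two cases.

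*Case 1.* If $r\le2.05$, then $u=0$. The right side of (21) is at least $(1-\zeta)r^2+\zeta\gamma\ge\gamma r^2/5$.

*Case 2.* If $r>2.05$, then $\|x\|-1\ge r-2\ge\max\{0.05,\,r/41\}$, so $K\ge5.9r^2$. Also, $40u\le20(r/2.05)^2\le5r^2$. The right side of (21) is therefore at least $0.9r^2$. ∎

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $L,R,\varepsilon>0$, $\gamma\in(0,1]$ and $\delta\in(0,\infty]$, and suppose that $\kappa=LR^2/\varepsilon\ge1/c$. Let $T$ and $n$ be positive integers with*

$$T\le c\,\min\Big\{1,\frac\delta\varepsilon\Big\}\,\frac{\kappa}{\gamma(1+\gamma\log\kappa)},\qquad n\ge17T.\tag{22}$$

*For every deterministic method on $\mathbb R^n$, there are a $C^\infty$ function $f$ and a $\delta$-oracle for it such that*

$$f(x_i)-f^*>\varepsilon,\qquad i=1,\dots,T.$$

*The function satisfies Assumptions 1 and 2 with $\|x^*\|=R$ and $\mu=4\varepsilon/(5R^2)$, and hence also with $\mu=0$.*

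*Proof.* Take $c=\min\{1/800,\,1/(642c_1)\}$, and set

$$d=\min\{1,\delta/\varepsilon\},\qquad\Gamma=1+\gamma\log\kappa,\qquad\eta=\frac d{320\Gamma}.$$

By (22), $800T\le\kappa/\gamma$. Since $\gamma\log(1/\gamma)\le1$, we have $\gamma\log(800T)\le\Gamma$. Therefore $\gamma\eta\log(800T)\le d/320$, and (5) holds.

Run Algorithm 1 on the scaled queries $x_i/R$, and answer with the germs of $2\varepsilon F_i(\cdot/R)$. Define $f(x)=2\varepsilon F(x/R)$. By Lemma 2, each answer differs from the germ of $f$ by a constant of size at most

$$320\varepsilon\gamma\eta\log M\le\varepsilon d\le\delta.$$

The answers are thus those of a $\delta$-oracle for $f$. Since the method is deterministic, it generates the same queries when run with this oracle.

Lemma 4 gives Assumption 2 and $f(x_i)-f^*>1.8\varepsilon$. Finally, $\gamma T/\eta\le320c\kappa$ and $1\le c\kappa$, so

$$\|\nabla^2f\|\le\frac{2\varepsilon}{R^2}\cdot321\,c_1c\kappa\le L.\qquad∎$$

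Theorem 1 treats a single accuracy scale. By linking copies of the construction, we obtain a bound on linear rates.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\in(0,1]$, $\mu>0$, $Q=L/\mu\ge1/c$ and $0<\varepsilon\le1/2$, and let $n$ be sufficiently large in terms of these constants. For every deterministic method on $\mathbb R^n$ that uses only gradients, there is a $C^\infty$ function satisfying Assumptions 1 and 2 such that*

$$\|x_i-x^*\|>\varepsilon\|x^*\|\qquad\text{for all }\ i\le\frac{c\,Q\log(1/\varepsilon)}{\gamma(1+\gamma\log Q)}.\tag{23}$$

*Proof.* Let $c'\le1/800$ and $\rho\le1/2$ be small positive absolute constants, to be fixed below. Set

$$\Gamma=1+\gamma\log Q,\quad\eta=\frac1{320\Gamma},\quad T=\Big\lfloor\frac{c'Q}{\gamma\Gamma}\Big\rfloor,\quad q=1+\Big\lfloor\frac{\log(1/(2\varepsilon))}{\log(1/\rho)}\Big\rfloor.$$

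For large $Q$ we have $T\ge2$, and (5) holds as in Theorem 1. Assume that $n\ge17qT$.

*Construction.* We use stages $p=0,\dots,q-1$. Stage $p$ runs Algorithm 1 in the orthogonal complement of the spaces $W_0,\dots,W_{p-1}$ produced by the earlier stages. Its first query is an artificial query at the origin. Its other $T-1$ queries are the next queries of the method, projected onto that complement and divided by $\rho^p$.

In Step 6 we take $V_M=V_{M-1}+\operatorname{span}\{e_M\}$, except in the last stage, where $V_M$ is the whole complement. Call this space $W_p$. Lemmas 1–4 apply on $W_p$ and give a function $F^{(p)}$ with a minimizer $\xi_p^*$ of norm one. The gradients computed in Step 4 lie in $V_i$, so they do not depend on the choice of $V_M$.

Let $\xi_p$ be the projection of $x/\rho^p$ onto $W_p$, and put $r_p=\|\xi_p-\xi_p^*\|$. If $e^{(p)}$ is the first unit vector chosen in stage $p$, then (11) gives $\nabla F^{(p)}(0)=\lambda e^{(p)}/w$. Fix a $C^\infty$ function $\psi$ supported in $[-1,1]$ with $\psi'(0)=1$, and define

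$$\begin{aligned}
\Phi(x)&=\sum_{p=0}^{q-1}\rho^{2p}F^{(p)}(\xi_p)-\sum_{p=1}^{q-1}\rho^{2p}G_p(x),\\
G_p(x)&=\lambda\,\zeta(r_{p-1})\,\psi\big(\xi_p^Te^{(p)}/w\big).
\end{aligned}\tag{24}$$

Set $x^*=\sum_p\rho^p\xi_p^*$ and $f=5\mu\Phi$.

*Consistency.* Consider a query made in stage $p$. For every $l>p$, we have $\xi_l=0$ and $r_{l-1}>0.96$. Hence the gradients of $F^{(l)}(\xi_l)$ and $G_l$ cancel at this query. The gradient of $F^{(p)}$ is supplied by Step 4, and all remaining terms of (24) are already determined. Thus $\nabla f$ can be returned at the time of the query.

*The assumptions.* With $z=x-x^*$, we have $\|z\|^2=\sum_p\rho^{2p}r_p^2$. Writing $t=\xi_p^Te^{(p)}/w$, we find

$$z^T\nabla G_p=\lambda r_{p-1}\zeta'(r_{p-1})\psi(t)+\lambda\zeta(r_{p-1})(t+1)\psi'(t).$$

Both this expression and $G_p$ are $O(\gamma)$, and both vanish for $r_{p-1}\le0.95$. Hence

$$|z^T\nabla G_p|+|G_p|\le c_2\gamma r_{p-1}^2$$

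for an absolute constant $c_2$. Choose $\rho$ with $c_2\rho^2\le1/10$. Then (20) gives

$$z^T\nabla\Phi-\gamma\Phi\ge\gamma\Big(\frac15-c_2\rho^2\Big)\|z\|^2\ge\frac\gamma{10}\|z\|^2.$$

In particular, $s^{-\gamma}\Phi(x^*+sz)$ is nondecreasing in $s>0$. Since $\Phi=\|z\|^2$ near $x^*$, it follows that $\Phi\ge0=\Phi(x^*)$. Thus $f$ satisfies Assumption 2.

Each term $\rho^{2p}G_p$ depends only on the components in $W_{p-1}$ and $W_p$, and its Hessian has norm $\lesssim\lambda/w^2\lesssim\gamma T$. Together with (20), this yields

$$\|\nabla^2f\|\lesssim\mu(1+\gamma T/\eta)\le\mu(1+320c'Q).$$

Assumption 1 follows when $c'$ is small enough and $Q$ is large enough.

*The count.* Each of the first $q(T-1)$ queries satisfies

$$\|x_i-x^*\|>0.96\rho^{q-1}\ge1.92\varepsilon,$$

while $\|x^*\|\le2/\sqrt3$. Since $q\gtrsim\log(1/\varepsilon)$ and $T-1\gtrsim Q/(\gamma\Gamma)$, we obtain (23). ∎

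## 4. Comparison with Upper Bounds

We first recall the standard bound for gradient descent (see also [14]) and include its short proof.

**Lemma 5.** *Suppose that Assumptions 1 and 2 hold with $\mu\le L$ and $\|x^*\|\le R$. If $x_1=0$ and $x_{k+1}=x_k-g_k/L$, then*

$$f(x_N)-f^*\le\frac{LR^2}{\gamma N},\qquad\|x_{N+1}-x^*\|^2\le2\Big(1-\frac{\gamma\mu}L\Big)^N\|x^*\|^2.$$

*Proof.* Let $E_k=f_k-f^*+\frac L2\|x_k-x^*\|^2$, so that $E_1\le L\|x^*\|^2$. The inequality $f_{k+1}\le f_k-\|g_k\|^2/(2L)$ gives

$$E_k-E_{k+1}\ge g_k^T(x_k-x^*).$$

By (13), the right side is at least $\gamma(f_k-f^*)$ and at least $(\gamma\mu/L)E_k$. The first claim follows by summation, since $f_k$ is nonincreasing. The second follows by iteration. ∎

Hence Theorem 1 with $\delta=\infty$ is sharp up to a factor $O(1+\gamma\log\kappa)$. Likewise, Theorem 2 is sharp up to a factor $O(1+\gamma\log Q)$.

With exact function values, the deterministic methods of Hinder et al. [13] find a point with $f-f^*\le\varepsilon$ in the following numbers of value and gradient evaluations, for large $\kappa$ and $Q$ and small $\varepsilon$:

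- $O\big(\gamma^{-1}\sqrt\kappa\log(\kappa/\gamma)\big)$ if $\mu=0$;
- $O\big(\gamma^{-1}\sqrt Q\log(Q/\gamma)\log\frac{f(0)-f^*}{\gamma\varepsilon}\big)$ if $\mu>0$.

The function classes are invariant under adding constants, so gradients and the scalars (3) suffice to run these methods. The randomized method of [15] reaches accuracy $\varepsilon$ with constant probability in $O(\gamma^{-1}\sqrt\kappa)$ gradient evaluations. Determinism is therefore essential in Theorem 1.

For $\gamma=1$, Theorem 1 also shows how accurate the values must be. A dimension-free deterministic guarantee of $O(\sqrt\kappa\log\kappa)$ evaluations requires $\delta=O(\varepsilon\log^2\kappa/\sqrt\kappa)$, which is far below the target accuracy.

We finally show that the logarithm in (22) cannot be removed in general. The following procedure tests a trial level $\alpha$ with tolerance $D$, using inexact values $\tilde f$. It interleaves gradient steps with Polyak steps [17], a combination used for a different purpose in [18].

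> **Algorithm 2 (level test).**
>
> 1. Set $x=0$, $t=1$, $k=LR^2/D$, and $A=(D/9)\log k$.
> 2. Evaluate $g=g(x)$ and $u=\tilde f(x)-\alpha$. If $u\le2D$, stop with success.
> 3. If $Lu^2\ge At\|g\|^2$, take the long step $x\leftarrow x-ug/(2\|g\|^2)$ and reset $t=1$.
> 4. Otherwise, take the short step $x\leftarrow x-g/L$ and increase $t$ by one.
> 5. Go to 2.

By (4), a zero gradient identifies a minimizer. In that case the whole computation stops.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $\gamma=1$ and $\|x^*\|\le R$, and that $\kappa=LR^2/\varepsilon\ge2$. Given $L$, $R$, $\varepsilon$, exact gradients, and values with absolute error at most $\delta=\varepsilon/12$, a deterministic method returns a point with $f-f^*\le\varepsilon$ after $O(\kappa/\log\kappa)$ evaluations. For large $\kappa$ and in high dimension, this order is optimal among deterministic methods.*

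*Proof.* Suppose that $\delta\le D$, $k\ge12$, and $f^*\le\alpha$. We claim that Algorithm 2 succeeds within

$$N(k)=36k/\log k+\sqrt k+1$$

evaluations. Put $\phi=f(x)-\alpha$. At an unsuccessful evaluation,

$$D<u/2\le\phi\le3u/2.$$

A short step does not increase $\|x-x^*\|$, because $g^T(x-x^*)\ge f(x)-f^*\ge\|g\|^2/(2L)$. Since also $g^T(x-x^*)\ge u/2$, a long step decreases $\|x-x^*\|^2$ by at least

$$\frac{u^2}{4\|g\|^2}\ge\frac{At}{4L}.$$

Such a step ends a run of $t$ evaluations. All completed runs therefore contain at most $4LR^2/A=36k/\log k$ evaluations in total.

A short step decreases $\phi$ by at least $\|g\|^2/(2L)\ge2\phi^2/(9At)$. If the next evaluation is unsuccessful, then $1/\phi$ has increased by at least $2/(9At)$. At the $t$th unsuccessful evaluation of a run, we thus have

$$\frac1D>\frac1\phi\ge\frac{2\log t}{9A}=\frac{2\log t}{D\log k}.$$

Hence $t<\sqrt k$, which proves the claim.

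We now maintain a point $\bar x$ and an interval containing both $f^*$ and $f(\bar x)$. Initially, $\bar x=0$ and the interval is

$$[\tilde f(0)-\delta-LR^2/2,\ \tilde f(0)+\delta].$$

Its length $W$ is at most $LR^2$. While $W>\varepsilon$, run Algorithm 2 for at most $N(k)$ evaluations, with $\alpha$ the midpoint and $D=W/12$.

On success, the point found satisfies $f\le\alpha+W/4$. It becomes $\bar x$, and $\alpha+W/4$ becomes the upper endpoint. On failure, the claim shows that $f^*>\alpha$, and $\alpha$ becomes the lower endpoint. In either case the new length is at most $3W/4$. When $W\le\varepsilon$, we return $\bar x$.

The successive values of $k$ lie in $[12,12\kappa]$ and grow by factors of at least $4/3$. Since $\sqrt k/\log k$ is increasing for $k\ge12$,

$$\sum N(k)\lesssim\frac{\sqrt{12\kappa}}{\log(12\kappa)}\sum\sqrt k\lesssim\frac\kappa{\log\kappa}.$$

Optimality follows from Theorem 1 with $\delta=\varepsilon/12$. ∎

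Table 1 collects the resulting orders.

| Information in addition to gradients | Lower bound | Upper bound |
|---|---|---|
| Exact values, or the scalars (3) | $\sqrt\kappa$ [5] | $\sqrt\kappa\log\kappa$ [13] |
| Values with error $\varepsilon/12$ | $\kappa/\log\kappa$ (Theorem 1) | $\kappa/\log\kappa$ (Theorem 3) |
| None, or all higher derivatives | $\kappa/\log\kappa$ (Theorem 1) | $\kappa$ (Lemma 5) |

TABLE 1: Dimension-free deterministic complexity on star-convex functions with a Lipschitz gradient, for large $\kappa$.

## 5. Conclusions and Future Research

We have shown that the information added by a modified secant equation can be indispensable. On smooth star-convex functions in high dimension, it lowers the optimal deterministic complexity from $\kappa$ to $\sqrt\kappa$, up to logarithms. Neither higher derivatives nor values accurate only to the target tolerance can replace it.

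These results concern the information available to a method. They do not show that a particular modified secant method, such as that of [4], attains the accelerated rate. The hard functions are nonconvex, and although they are $C^\infty$, no uniform bound is imposed on their third derivatives.

Three questions remain open. The first is the exact order between $\kappa/\log\kappa$ and $\kappa$ when $\gamma=1$ and no values are available. The second is the optimal dependence on $\delta$ when $\delta\ll\varepsilon$. The third is whether an iteration of the form (2) can use (3) to accelerate on the whole class.

## References

[1] Y. H. Dai and L. Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

[2] J. Z. Zhang, N. Y. Deng, and L. H. Chen, "New quasi-Newton equation and related methods for unconstrained optimization," *Journal of Optimization Theory and Applications*, vol. 102, pp. 147–167, 1999.

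[3] S. Babaie-Kafaki, R. Ghanbari, and N. Mahdavi-Amiri, "Two new conjugate gradient methods based on modified secant equations," *Journal of Computational and Applied Mathematics*, vol. 234, pp. 1374–1386, 2010.

[4] I. E. Livieris and P. Pintelas, "A descent Dai-Liao conjugate gradient method based on a modified secant equation and its global convergence," *ISRN Computational Mathematics*, 2012.

[5] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, pp. 372–376, 1983.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[8] H. Hamaguchi, N. Marumo, and A. Takeda, "Practical regularized quasi-Newton methods with inexact function values," arXiv:2603.10642, 2026.

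[9] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," in *Algorithmic Learning Theory*, 2023.

[10] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," in *Conference on Learning Theory*, 2023.

[11] Y. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Mathematical Programming*, vol. 108, pp. 177–205, 2006.

[12] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *Journal of Machine Learning Research*, vol. 19, 2018.

[13] O. Hinder, A. Sidford, and N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," in *Conference on Learning Theory*, 2020.

[14] S. Guminov, A. Gasnikov, and I. Kuruzov, "Accelerated methods for weakly-quasi-convex optimization problems," *Computational Management Science*, vol. 20, 2023.

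[15] J.-K. Wang and A. Wibisono, "Continuized acceleration for quasar convex functions in non-convex optimization," in *International Conference on Learning Representations*, 2023.

[16] J. Hermant, J.-F. Aujol, C. Dossal, and A. Rondepierre, "Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case," arXiv:2405.19809, 2024.

[17] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, pp. 14–29, 1969.

[18] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791, 2024.
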